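# Replication Laws for Stateful Models: Optimal Confidence Intervals When the Evaluated System Remembers

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement between repeated runs can certify a benchmark score much more precisely than uniform sampling. The known optimal rates assume that all outcomes are fixed before evaluation begins. A system with a cache, a router or persistent memory can violate this assumption, and its repeated runs may agree because it remembers the earlier queries.

We allow the system to choose, before each query, among $2^b$ unknown tables of binary outcomes. The evaluator knows $b\ge1$ and must cover the time-averaged score at a fixed confidence level of at least $11/12$. For $M$ tasks, at least three planned runs per task, and a budget of $M+t\le2M$ unit-cost runs, we determine the best expected width that such an interval can have on systems that are in fact fixed. Our bounds match up to constant factors in $M$, $t$, $b$ and the within-task variance, both with and without full task coverage. The lower bounds hold for all adaptive evaluators.

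The known replication rates survive exactly when $b$ stays bounded. Once $b\ge\sqrt M$, no evaluator improves on uniform sampling by more than a constant factor in the worst case, even if all runs of every task agree.

## 1 Introduction

Language models are often evaluated through a service whose internal state is hidden. The service may cache responses, move traffic between model versions, or keep notes from earlier episodes. The act of evaluation can then change what is being evaluated.

This matters most for the most precise designs. Cheng et al. (2026) run each of $M$ tasks once and repeat $t$ of them. When runs agree within tasks, they obtain valid intervals of width $(M(t+1))^{-1/2}$, or $(M(t+\sqrt M))^{-1/2}$ if tasks may be skipped. They prove that both rates are optimal. Uniform sampling gives only $M^{-1/2}$. Their guarantee holds for every fixed table of outcomes, called a *fixed cohort*, and we ask how far it can be extended.

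Consider a service that solves a few hard tasks at first and loses that ability partway through the evaluation. It keeps returning its earlier solutions to those it has already been asked. Every repeated run agrees with the first one. Nevertheless, the observed score differs from the score the service delivered on average over the period.

Independent uniform queries remain valid here because the next query is never predictable. A design that covers the tasks is partly predictable, since it favors tasks it has not visited. Its precision and its exposure to memory have the same source.

We measure this exposure by a *capacity* $b$: at each step, the system has at most $2^b$ possible tables of answers. Our contributions, in the setting of Section 3, are as follows.

- We prove sharp replication laws for every capacity and every level of within-task variance, with and without full task coverage. There are no logarithmic gaps, and the constants do not depend on the number of planned runs.
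- We construct three families of stateful systems that force these widths on adaptive evaluators. One of them needs only one bit for each of about $\sqrt M$ tasks to remove the whole benefit of replication.
- We give matching designs whose queries are chosen in advance. The main design repeats queries at unpredictable times and does so more often as unvisited tasks run out.

## 2 Related work

**Repeated evaluation of fixed systems.** Cheng et al. (2026) is the closest work. We adopt their width criterion and their two policy classes. We also use their idea of skipping tasks to fund repeats, and their lower-bound argument for skipped tasks. Fuller et al. (2017) study related survey designs with one or two units per stratum.

Sarkar and Baichoo (2026) determine, up to logarithms, the cost of certifying test-time scaling curves. Their answers follow a fixed law for each question, with an extension to dependence along a trajectory. Their cost includes a within-question variance term. The corresponding term $\sqrt{v/M}$ below is the familiar error of stratified sampling, and we do not claim it as new.

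**Predictable designs.** The conflict between balance and predictability goes back to work on selection bias by Blackwell and Hodges (1957) and Efron (1971). Menuhin and Naor (2021) study how well a guesser with limited memory can predict cards dealt without replacement. Melis (2026) studies randomized comparisons of programs in stateful environments.

**Sampling against adaptive opponents.** Ben-Eliezer and Yogev (2020) and Alon et al. (2021) analyze random samples of an adaptively chosen stream. Our union bounds over possible tables follow the same principle as the bound of Ben-Eliezer and Yogev and the description-length argument of Dwork et al. (2015). One of our constructions accumulates chance imbalances, in the spirit of the leaderboard attack of Blum and Hardt (2015). Our target is the running average used in sequential inference (Howard et al., 2021).

| Work | Setting or result | Difference here |
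|---|---|---|
| Cheng et al. (2026) | Optimal width when runs agree, with fixed outcomes | Outcomes react to earlier queries |
| Sarkar and Baichoo (2026) | Certification cost under fixed answer laws | State persists across tasks, and the budget is hard |
| Ben-Eliezer and Yogev (2020) | Robustness of uniform sampling | Widths below the uniform-sampling rate |
| Menuhin and Naor (2021) | Prediction with limited memory | Undetected bias, optimized over all evaluators |

## 3 Problem setup: measuring a system that can change

There are $M\ge2$ tasks with $L\ge3$ planned runs each. A *cell* $(i,r)$ specifies a task and a run, including its seed. A *grid* $Y\in\{0,1\}^{M\times L}$ lists the outcome that each cell would return. Write
$$
p_i(Y)=\frac1L\sum_rY_{ir},\qquad \bar Y=\frac1M\sum_ip_i(Y),\qquad v(Y)=\frac1M\sum_ip_i(Y)(1-p_i(Y)).
$$
A grid is *pure* if $v(Y)=0$.

Evaluation takes $n=M+t$ steps, where $0\le t\le M$. A *system of capacity* $b$ has menus $\mathcal M_1,\dots,\mathcal M_n$, each containing at most $2^b$ grids. The menus are fixed beforehand and hidden from the evaluator. Before step $\tau$, the system selects $Y^\tau\in\mathcal M_\tau$ by an arbitrary function of the earlier queries. Random mixtures of such systems are also allowed.

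Capacity one already includes all fixed cohorts and all drift that ignores the queries. A router among $2^b$ model versions has capacity $b$, however much history it uses. Capacity $ML$ imposes no restriction.

At each step, a *policy* chooses a cell using earlier answers and private randomness, and observes that cell of $Y^\tau$. Every query costs one step, including a query to a cell already observed. This corresponds to path length $K=1$ in Cheng et al. A policy is *covering* if it queries every task, whatever answers it receives.

**The guarantee.** The target is
$$
\theta=\frac1n\sum_{\tau=1}^n\bar Y^\tau ,
$$
which is the usual score when the grid never changes. An interval $I$ is *$b$-honest* if $\mathbb P(\theta\in I)\ge1-\alpha$ for every system of capacity $b$.

We measure width on the fixed cohorts $\mathcal P_v=\{Y:v(Y)\le v\}$. Let $W^{\rm all}$ be the infimum of $\sup_{Y\in\mathcal P_v}\mathbb E|I|$ over all policies and $b$-honest intervals. Define $W^{\rm cov}$ in the same way for covering policies. These quantities measure the precision available for a well-behaved system when memory cannot be ruled out.

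Throughout, $0<\alpha\le1/12$ is fixed, $b\ge1$ is an integer, and $0\le v\le1/4$. The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on $\alpha$.

## 4 How memory limits replication

### 4.1 Covering every task

**Theorem 1 (Sharp width with full task coverage).** For $M\ge2$, $L\ge3$ and $0\le t\le M$,
$$
W^{\rm cov}\asymp\min\left\{\sqrt{\frac vM}+\sqrt{\frac b{M(t+1)}}+\frac bM,\quad \frac1{\sqrt M}+\sqrt{\frac v{t+1}}+\frac1{t+1}\right\}.
$$

Capacity has two separate costs. It multiplies the replication term by $\sqrt b$. It also adds a term $b/M$ that does not decrease with $t$. The second entry of the minimum is the optimal width against unrestricted systems.

### 4.2 Allowing tasks to be skipped

**Theorem 2 (Sharp width over all policies).** For $M\ge2$, $L\ge3$ and $0\le t\le M$,
$$
W^{\rm all}\asymp\min\left\{\sqrt{\frac vM}+\sqrt{\frac b{M(t+\sqrt{Mb})}}+\frac bM,\quad\frac1{\sqrt M}\right\}.
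$$

When spare runs are scarce, the design attaining the first entry skips about $\sqrt{Mb}$ tasks.

**Why the rates cannot be improved.** Three mechanisms force the dependence on $b$.

1. The cache from the introduction shifts the target by order $b/M$ without ever producing a disagreement. Its only trace is a weak time trend, which cannot be detected while $b\ll\sqrt M$.
2. About $M/(t+1)$ tasks can escape all repeats of a covering policy. The system divides them into $b$ groups and reverses a group when its early answers happen to lean one way. The imbalances then add with a common sign, which gives the factor $\sqrt b$.
3. When runs vary, the system can alter a task's unobserved runs after the first visit. The change is hidden among ordinary disagreements.

### 4.3 Counting bits of memory

Consider machines with an arbitrary fixed program, a clock, and $b$ bits of state carried between queries. Such a machine has capacity $b$, and our constructions need little more.

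**Corollary 3 (Bounded memory).** Suppose $b\ge\lceil\log_2(2M+1)\rceil$ and coverage is required only for these machines. The upper bounds in Theorems 1 and 2 still hold, and the lower bounds hold after division by $\sqrt{\log M}$.

## 5 Implementing the optimal design

The main design uses two checks. A *replay* queries exactly the cell observed on a task's first visit. A *repeat* queries a uniformly random run of a visited task. Replays detect changes of state, and repeats measure variation between runs. Set
$$
k=\frac n{t+1},\qquad\gamma=\frac\alpha{16},\qquad w_u=\sqrt{\frac Mu},\qquad\rho_u=\min\left\{\frac12,\frac{\gamma w_u}k\right\}\quad(u<M),\qquad\rho_M=0.
$$
Draw a uniform order of the tasks and an independent uniform run $r_i$ for each task.

**The pass.** While $u\ge1$ tasks are unvisited, replay a uniformly chosen visited task with probability $\rho_u$. Otherwise query $(i,r_i)$ for the next task $i$, record the answer $x_i$, and set $w(i)=w_u$. If the pass calls for more than $t/2$ replays, *abort*: visit the remaining tasks in order and spend any leftover steps on replays.

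**The review.** At each step after the pass, toss a fair coin. On heads, replay task $i$ with probability proportional to $w(i)$. On tails, repeat a uniformly chosen task. Let $d$ count the repeats whose answer differs from the task's first answer.

**The interval.** Put $\widehat\theta=M^{-1}\sum_ix_i$. After an abort, report the single point $\widehat\theta$; this event is charged to the error probability. Otherwise, report $[0,1]$ if any replay differs from its first answer. In all remaining cases, report
$$
\widehat\theta\pm\frac{C_\alpha}M\left(\sqrt{k(d+b)}+b\right).\tag{1}
$$

**Proposition 4 (An honest interval for stateful systems).** For a constant $C_\alpha$ depending only on $\alpha$, this covering procedure is $b$-honest. On every fixed cohort $Y$,
$$
\mathbb E|I|\lesssim\sqrt{\frac{v(Y)}M}+\sqrt{\frac b{M(t+1)}}+\frac bM .
$$

The procedure does not need to know $v(Y)$. The weights address the end of the pass, where the next task is most predictable. With equal weights, our analysis would contain the harmonic sum $\sum_u1/u$. The chosen weights satisfy both $\sum_uw_u\le2M$ and $\sum_u1/(uw_u)\le2$.

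Appendix B proves the proposition. Appendix C gives the designs for unrestricted systems and skipped tasks.

## 6 Comparing precision at a fixed budget

The table gives the optimal worst-case width on pure cohorts, up to constants. The fixed-cohort column is due to Cheng et al. and treats $L$ as fixed.

| Budget and policy | Fixed cohorts only | Capacity $b$ | Unrestricted |
|---|---|---|---|
| $t=0$, covering | $M^{-1/2}$ | $\min\{\sqrt{b/M},1\}$ | $1$ |
| $t=0$, skipping allowed | $M^{-3/4}$ | $\min\{b^{1/4}M^{-3/4}+b/M,\ M^{-1/2}\}$ | $M^{-1/2}$ |
| $t=M$, either class | $M^{-1}$ | $\min\{b/M,\ M^{-1/2}\}$ | $M^{-1/2}$ |

The middle row has transitions at $b=M^{1/3}$ and $b=M^{1/2}$. The first row shows that running every task once can be far less informative than sampling independently.

At every budget, setting $v=0$ and keeping $b$ bounded recovers the two rates of Cheng et al. In particular, drift that ignores the queries costs only a constant factor. Conversely, our formulas exceed theirs by a factor of order at least $\min\{b,M\}^{1/4}$. As $M$ grows, their rates therefore remain attainable if and only if $b$ is bounded.

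## 7 Conclusion

The value of agreement between runs depends on how much the evaluated system can react to the evaluation. Theorems 1 and 2 determine that dependence up to constants for binary, unit-cost runs and budgets between $M$ and $2M$.

We have not optimized the constants or tested the designs on recorded data. The main design is narrow only when seeded runs are reproducible. The laws are sharp for capacity, but Corollary 3 leaves a factor $\sqrt{\log M}$ open for literal bits of memory.

# Appendix

## A Probability tools

Write $\mathbb E_\tau$ for expectation given everything that happened before step $\tau$.

**Lemma 5.** Let $0<\mu\le1$ and let $a_\tau\in[-1,1]$ be adapted. Each of the following variables $X$ satisfies $\mathbb Ee^X\le1$:

- (i) $\frac12\sum_\tau\mathbb E_\tau|a_\tau|-\sum_\tau|a_\tau|$.
- (ii) $\pm\mu\sum_\tau(a_\tau-\mathbb E_\tau a_\tau)-\mu^2\sum_\tau\mathbb E_\tau|a_\tau|$.
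- (iii) $\pm\mu u(g_U-\bar g)-\mu^2u\,M^{-1}\sum_i|g_i|$. Here $g\in[-1,1]^M$ is fixed, $\bar g$ is its mean, and $g_U$ is its mean on a uniform $u$-subset $U$.

For any $J$ such variables, the positive part $R$ of their maximum has $\mathbb ER\le\log(J+1)$.

*Proof.* Use $e^{-a}\le1-a/2$ on $[0,1]$ and $e^a\le1+a+a^2$ on $[-1,1]$, and iterate conditional expectations. For (iii), also use Theorem 4 of Hoeffding (1963): the expectation of a convex function of a sample sum is no larger without replacement than with replacement. The last claim follows from $\mathbb Ee^R\le J+1$ and Jensen's inequality. ∎

We also use a consequence of the Berry–Esseen theorem. Let $S$ be a sum of independent variables, each within distance one of its mean, with $\operatorname{Var}S=\sigma^2$. For every interval $\mathcal J$,
$$
\mathbb P(S\in\mathcal J)\le(0.4|\mathcal J|+2)/\sigma.\tag{2}
$$
In particular, this probability is below $1/2$ if $\sigma\ge7$ and $|\mathcal J|\le\sigma/2$.

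## B Proof of Proposition 4

On a fixed cohort, no replay fails and each repeat disagrees with probability $2v(Y)$. Thus $\mathbb Ed\le2tv(Y)$, and Jensen's inequality gives the width bound.

For honesty, we may assume that the system is deterministic. Analyze the process that ignores the abort rule and stops after $n$ steps. It agrees with the actual process whenever there is no abort.

An uninterrupted pass makes $\sum_u\rho_u/(1-\rho_u)\le4\gamma(t+1)$ replays on average. An abort requires at least $(t+1)/2$ of them, so it has probability at most $8\gamma=\alpha/2$.

Let $\mathcal E$ be the event of no abort and no failed replay, and write $\mathbb E'X=\mathbb E[X\mathbf 1_{\mathcal E}]$. It remains to show that $\mathcal E$ occurs and (1) misses $\theta$ with probability at most $\alpha/2$. Pathwise statements below are made on $\mathcal E$.

Before step $\tau$, let $A_\tau$ and $U_\tau$ be the visited and unvisited tasks. Put $u_\tau=|U_\tau|$, and abbreviate $\rho_{u_\tau}$ to $\rho_\tau$. Sums $\sum_{\rm p}$ and $\sum_{\rm r}$ run over pass and review steps. The *pass coins*, which decide between replays and first visits, are independent of the task order and the runs $r_i$. Set
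$$
\Psi=\sqrt{kb}+b,\qquad\lambda=\min\{1,\sqrt{b/k}\},\qquad\lambda_\tau=\min\{1,\lambda w_{u_\tau}\}.
$$
Since $k,b\ge1$,
$$
1\le\lambda k\le\Psi,\qquad b/\lambda\le\Psi,\qquad\Psi/\lambda\le2(k+b),\qquad\max\{\lambda,\rho_\tau\}\le\lambda_\tau .
$$
We also have $\lambda_\tau\le(\lambda k/\gamma)\rho_\tau$ whenever $u_\tau<M$.

**Step 1: one grid nearly explains the first answers.** Define, with $f_\tau$ used only in the review,
$$
e_\tau=\frac1M\sum_{i\in A_\tau}|Y^\tau_{ir_i}-x_i|,\qquad f_\tau=\frac1M\sum_iw(i)|Y^\tau_{ir_i}-x_i|\ \ge e_\tau .
$$
The conditional probability of a failed replay is at least $\rho_\tau e_\tau$ in the pass and at least $f_\tau/4$ in the review. The probabilities of a first failure at the different steps sum to at most one. Hence
$$
\mathbb E'\Big[\sum\nolimits_{\rm p}\rho_\tau e_\tau+\tfrac14\sum\nolimits_{\rm r}f_\tau\Big]\le1.\tag{3}
$$

If $t\ge1$, the last $\lceil t/2\rceil$ steps belong to the review. By (3), some deterministic $\tau^*$ among them has $\mathbb E'f_{\tau^*}\le16/(t+1)$. Put $y=Y^{\tau^*}$. If $t=0$, let $y$ be the zero grid. In both cases,
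$$
f:=\frac1M\sum_iw(i)|y_{ir_i}-x_i|\qquad\text{satisfies}\qquad\mathbb E'f\le\frac{16}{t+1}.\tag{4}
$$

The grid $y$ may depend on nearly the whole run, but it belongs to a fixed set of at most $2^b$ candidates. We apply Lemma 5 to each fixed candidate, or to each pair consisting of a candidate and a grid in $\mathcal M_\tau$, and take the maximum. The resulting remainders, written $R$ or $R_\tau$, have expectation $O(b)$. They may change from line to line.

**Step 2: the system stays close to that grid.** Put
$$
\delta_i^\tau=\frac1L\sum_r|Y^\tau_{ir}-y_{ir}|,\qquad\varepsilon_\tau=\frac1M\sum_i\delta_i^\tau,\qquad\nu_\tau=\frac1{u_\tau}\sum_{i\in U_\tau}\delta_i^\tau,
$$
with $\nu_\tau=0$ in the review.

For a fixed candidate $y$, let $a_\tau=\lambda_\tau|x_i-y_{ir_i}|$ when step $\tau$ is the first visit to $i$, and let $a_\tau=0$ otherwise. Its conditional mean is $\lambda_\tau(1-\rho_\tau)\nu_\tau\ge\lambda_\tau\nu_\tau/2$. For the realized $y$, we have $\sum a_\tau\le\lambda Mf$. Lemma 5(i) gives
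$$
\sum\nolimits_{\rm p}\lambda_\tau\nu_\tau\le4(\lambda Mf+R).\tag{5}
$$

Next, condition on the task order and the pass coins. Then $A_\tau$ is fixed and the runs $r_i$ are still independent. For a fixed pair $(Y,y)$, apply Lemma 5(i) to the variables $|Y_{ir_i}-y_{ir_i}|$ with $i\in A_\tau$. For the realized pair, their sum is at most $M(e_\tau+f)$. Therefore
$$
\varepsilon_\tau\le2(e_\tau+f+R_\tau/M)+\nu_\tau.\tag{6}
$$

By (3), $\mathbb E'\sum_{\rm p}\lambda_\tau e_\tau\le\lambda k/\gamma$. Counting first visits and replays separately gives $\sum_{\rm p}\lambda_\tau\le2\lambda M+t$. Combining these bounds with (3)–(6) and $n\le2M$ yields
$$
\mathbb E'\sum\nolimits_{\rm p}\lambda_\tau(\varepsilon_\tau+\nu_\tau)\lesssim\Psi,\qquad\mathbb E'\sum\nolimits_{\rm r}\varepsilon_\tau\lesssim b.\tag{7}
$$

**Step 3: the error due to changes of state.** Let $g_i^\tau=p_i(Y^\tau)-p_i(y)$, so that $|g_i^\tau|\le\delta_i^\tau$. Write $\bar g^\tau$ for its mean over all tasks and $\tilde g^\tau$ for its mean over $U_\tau$. When step $\tau$ is the first visit to $i$, set
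$$
\xi_\tau=g_i^\tau,\qquad\zeta_\tau=x_i-p_i(Y^\tau).
$$
Set both to zero at other steps, and let $N=\sum\zeta_\tau$. Every task has exactly one first visit, so $M(\widehat\theta-\bar y)=\sum\xi_\tau+N$. Consequently,
$$
n(\theta-\widehat\theta)=\sum\nolimits_{\rm p}(\bar g^\tau-\xi_\tau)+\sum\nolimits_{\rm r}\bar g^\tau-\frac tM\sum\xi_\tau-\frac nMN.\tag{8}
$$

We show that each of the first three terms $X$ has $\mathbb E'|X|\lesssim\Psi$. For the second, use (7). For the third, Lemma 5(ii) with $\mu=1$ gives
$$
\sum|\xi_\tau|\le2\sum\nolimits_{\rm p}\nu_\tau+R.\tag{9}
$$
Since $t/M\le2/k\le2\lambda$, (7) applies again.

The first term equals
$$
\sum\nolimits_{\rm p}\rho_\tau\bar g^\tau+\sum\nolimits_{\rm p}(1-\rho_\tau)(\bar g^\tau-\tilde g^\tau)-\sum\nolimits_{\rm p}\big(\xi_\tau-(1-\rho_\tau)\tilde g^\tau\big).
$$
Its first sum is at most $\sum_{\rm p}\lambda_\tau\varepsilon_\tau$ in absolute value. Its last sum is a martingale for each fixed candidate. Lemma 5(ii) bounds that sum in absolute value by $\lambda\sum_{\rm p}\nu_\tau+R/\lambda$.

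For the middle sum, condition on the pass coins, so that $U_\tau$ is a uniform subset of fixed size. Then
$$
|\bar g^\tau-\tilde g^\tau|\le\lambda_\tau(\varepsilon_\tau+\nu_\tau)+\frac{R_\tau}{\lambda\sqrt{Mu_\tau}},
$$
where $R_\tau$ has conditional mean $O(b)$. This is the triangle inequality if $\lambda_\tau=1$, and it is Lemma 5(iii) with $\mu=\lambda_\tau$ otherwise.

The pass spends at most two steps on average at each value of $u$. The remainders therefore have total expectation $\lesssim(b/\lambda)\sum_u(Mu)^{-1/2}\lesssim\Psi$. Together with (7), this proves the claim.

By (8) and Markov's inequality, outside a subset of $\mathcal E$ of probability $\alpha/8$,
$$
n|\theta-\widehat\theta|\lesssim\Psi+|N|.\tag{10}
$$

**Step 4: the error due to the choice of runs.** The system controls the variance of $N$. To avoid a union bound over its possible sizes, we determine its order of magnitude at a stopping time.

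By (7) and (9), $\mathbb E'[\sum_{\rm p}\varepsilon_\tau+\sum|\xi_\tau|]\lesssim k+b$. Choose a deterministic $\Delta\asymp k+b$, with $\Delta\ge1$, so that this sum is at most $\Delta$ on an event $\mathcal E_1\subseteq\mathcal E$ with $\mathbb P(\mathcal E\setminus\mathcal E_1)\le\alpha/8$.

Let $\tau_0$ be the first $\tau$ with $\sum_{l\le\tau}v(Y^l)\ge2\Delta$, capped at $\lceil M/2\rceil$. Up to this time $u_\tau\ge M/2$, so $\mathbb E_\tau\zeta_\tau^2\le2v(Y^\tau)$. Hence
$$
\mathbb E\Big(\sum_{\tau\le\tau_0}\zeta_\tau\Big)^2\le5\Delta.
$$

The function $p(1-p)$ is 1-Lipschitz on $[0,1]$. On $\mathcal E_1$, it follows that $|\tau_0v(y)-\sum_{l\le\tau_0}v(Y^l)|\le\Delta$. Thus $\tau_0v(y)\le4\Delta$, and either $\tau_0\ge M/2$ or $\tau_0v(y)\ge\Delta$. The number $B=\Delta M/\tau_0\ge\Delta$ is known at time $\tau_0$, and on $\mathcal E_1$ it satisfies
$$
Mv(y)\le4B,\qquad B\le2\Delta+Mv(y).
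$$

Now reveal each first visit's task before its run. The resulting conditional variances of the $\zeta_\tau$ sum to at most $Mv(y)+\sum|\xi_\tau|\le5B$ on $\mathcal E_1$. Stop the martingale $\sum_{\tau>\tau_0}\zeta_\tau$ just before its accumulated conditional variance would exceed $5B$. This changes nothing on $\mathcal E_1$, and the stopped sum has conditional second moment at most $5B$.

Chebyshev's inequality for the two parts gives $\mathbb P(\mathcal E_1,\ |N|>2a\sqrt B)\le10/a^2$. Outside a further event of probability $\alpha/8$,
$$
|N|\lesssim\sqrt{k+b+Mv(y)}.\tag{11}
$$

**Step 5: repeats bound the variance.** At a review step, $d$ increases with conditional probability
$$
\frac1{2M}\sum_i|p_i(Y^\tau)-x_i|\ge\frac{v(Y^\tau)}2 .
$$
Lemma 5(i) and $v(y)\le v(Y^\tau)+\varepsilon_\tau$ give $\frac t2v(y)\le4(d+R)+\sum_{\rm r}\varepsilon_\tau$. By (7) and $v(y)\le1/4$, we obtain $Mv(y)\lesssim k(d+b)$ outside another event of probability $\alpha/8$.

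Substituting into (10) and (11) gives the radius in (1). The four exceptional events have total probability at most $\alpha/2$. ∎

## C The remaining upper bounds

**Full coverage against unrestricted systems.** Use the pass and abort rule of Section 5, with replays in the pass replaced by repeats and with $\rho_u$ replaced by $\rho=\gamma/k$ for $u<M$. After the pass, repeat a uniform task at every step, and write $\rho_\tau=1$. An abort again has probability at most $\alpha/2$.

Let $Z_\tau$ be the answer at step $\tau$, let $i_\tau$ be its task, and let $d$ count all disagreeing repeats. With $0/0=0$, define
$$
\widehat\theta_\tau=\frac1M\sum_{i\in A_\tau}x_i+\frac{u_\tau}M\,\frac{Z_\tau\mathbf 1\{\text{first visit}\}}{1-\rho_\tau}+\frac{|A_\tau|}M\,\frac{(Z_\tau-x_{i_\tau})\mathbf 1\{\text{repeat}\}}{\rho_\tau}.
$$
In the process that ignores aborts, $\mathbb E_\tau\widehat\theta_\tau=\bar Y^\tau$. The first term is known before the step. The second lies in $[0,2]$, so its centered sum has variance at most $n$.

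Let $a_\tau$ be $\rho$ times the third term. Then $|a_\tau|\le1$ and $\sum|a_\tau|\le d$. For fixed $\mu\in(0,1]$, Lemma 5(i) and (ii) give
$$
\Big|\sum(a_\tau-\mathbb E_\tau a_\tau)\Big|\le2\mu(d+R)+R/\mu,\qquad\mathbb ER\le\log4.
$$
Hence the interval centered at $n^{-1}\sum\widehat\theta_\tau$ with radius
$$
C_\alpha\left(\frac1{\sqrt M}+\frac{\mu d+1/\mu}{t+1}\right)
$$
is honest for every capacity. Take $\mu=(tv+1)^{-1/2}$. On $\mathcal P_v$, each repeated task is marginally uniform, so $\mathbb Ed\le2tv$. This gives the second entry in Theorem 1, and Proposition 4 gives the first.

**Skipping tasks.** Independent uniform queries attain width $O(M^{-1/2})$ for every system, because the variables $Z_\tau-\bar Y^\tau$ are bounded martingale differences. Together with Proposition 4, this proves the upper bound in Theorem 2 unless $M\ge256$, $b\le\sqrt M$ and $t<\sqrt{Mb}$.

In that case, omit a uniform set $O$ of $s=\lceil\sqrt{Mb}\rceil\le M/3$ tasks. Apply Proposition 4 at level $\alpha/2$ to the other tasks, with $t+s\le M-s$ spare queries. Given $O$, the restricted system has capacity $b$. We obtain an interval for its time-averaged score $\theta'$, where
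$$
(M-s)(\theta-\theta')=\frac1n\sum_\tau\sum_{i\in O}\big(p_i(Y^\tau)-\bar Y^\tau\big).
$$

Condition on the pass coins. At a first visit, the set $U$ of unqueried tasks, including $O$, is a uniform set of some fixed size $u$. Given the past, $O$ is a uniform $s$-subset of $U$. Replacing the sum of $p_i(Y^\tau)$ over $O$ by $s$ times its mean over $U$ therefore costs at most $\sqrt s$ in expected absolute value.

That mean differs from $\bar Y^\tau$ by $O(\sqrt{b/u})$ in expected absolute value. For $u\ge b$, this follows from Lemma 5(iii) over $\mathcal M_\tau$ with $\mu=\sqrt{b/u}$. For $u<b$ it is trivial.

Each value of $u$ occurs at most once among first visits. Each of the other $t+s\le2s$ steps contributes at most $s$. Thus
$$
(M-s)\,\mathbb E|\theta-\theta'|\lesssim\sqrt s+s\sqrt{b/M}+s^2/M\lesssim(Mb)^{1/4}+b.
$$
By Markov's inequality, adding $C_\alpha((Mb)^{1/4}+b)/M$ to the radius makes the interval $b$-honest.

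On a fixed cohort, the retained tasks have expected within-task variance $v(Y)$. The expected width on $\mathcal P_v$ is therefore $\lesssim\sqrt{v/M}+((Mb)^{1/4}+b)/M$, as required. ∎

## D Lower bounds for adaptive policies

Fix a policy and a $b$-honest interval, and put $W=\sup_{Y\in\mathcal P_v}\mathbb E|I|$. Identify pure grids with vectors in $\{0,1\}^M$.

The *reference run* uses a uniformly random fixed pure grid $x$ and an independent policy seed $\omega$. Denote its law by $\mathbb P_0$, so that $\mathbb E_0|I|\le W$. Let $z$ be the number of tasks it never queries.

### D.1 A cache that never disagrees

**Lemma 6.** Every policy has $W\gtrsim\min\{b,\sqrt M\}/M$.

*Proof.* First let $M<100$. Choose a task that is queried at step one with probability at most $1/2$. Compare the zero grid with a system that sets this task to one at step one only. The targets are $0$ and $1/(Mn)$, and the transcripts agree with probability at least $1/2$. Hence $W\ge(1/2-2\alpha)/(Mn)\gtrsim1$.

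For $M\ge100$, put $h=\min\{b,\lfloor\sqrt M/10\rfloor\}$ and $T=\lfloor M/100\rfloor$. Draw a uniform pure grid $y$ and an independent uniform $h$-set $H$ of tasks.

During the first $T$ steps, the system uses $y$ with all tasks in $H$ set to one. Let $A$ be the tasks queried in those steps. Afterwards, it uses the grid $x$ obtained from $y$ by setting only the tasks in $H\cap A$ to one. At most $2^h$ grids are possible.

The transcript is exactly the one produced by the fixed grid $x$ and the same seed. In particular, $A$ is a function of $(\omega,x)$. Given $\omega$ and $H$, a vector $x$ arises from $2^{|H\cap A|}$ vectors $y$ if it equals one on $H\cap A$, and from none otherwise. The density of $(\omega,x)$ with respect to $\mathbb P_0$ is therefore
$$
\ell_H=\prod_{i\in H\cap A}2x_i.
$$

This argument shows that $\mathbb E_0\ell_H=1$ for sets $H$ of every size. Also $\ell_H\ell_{H'}\le2^{|H\cap H'|}\ell_{H\cup H'}$. For independent uniform $h$-sets, it follows that
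$$
\mathbb E_0(\mathbb E_H\ell_H)^2\le\mathbb E\,2^{|H\cap H'|}\le(1+h/M)^h\le e^{0.01}.
$$
By Cauchy–Schwarz, the law of $(\omega,x)$ is within total variation $0.06$ of $\mathbb P_0$.

The system's target satisfies
$$
\theta-\bar x=\frac T{nM}\,\#\{i\in H\setminus A:y_i=0\}.
$$
With probability at least $1/2$, at least $h/2$ tasks in $H$ have $y_i=0$. The tasks are exchangeable, so the $j$th distinct task selected belongs to $H$ with probability at most $h/M$. Thus $\mathbb E|H\cap A|\le h/100$ and $\mathbb P(|H\cap A|>h/4)\le0.04$.

Consequently, $\theta-\bar x\ge Th/(4nM)$ with probability at least $0.46$. The interval misses $\theta$ with probability at most $\alpha$ and misses $\bar x$ with probability at most $\alpha+0.06$. Returning to the reference law,
$$
\mathbb P_0\Big(|I|\ge\frac{Th}{4nM}\Big)\ge0.46-2\alpha-0.12>0.17.\qquad∎
$$

### D.2 A single switch that aligns chance imbalances

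**Lemma 7.** Let $s\ge0$ and $\kappa=M/(t+s+1)$. If $\mathbb P_0(z\le s)\ge3/4$, then $W\gtrsim\min\{\kappa,\sqrt{\kappa b}\}/M$.

*Proof.* By Lemma 6, we may assume $\kappa\ge10^9$. Put
$$
h=\min\{b,\lfloor\kappa/10^9\rfloor\},\qquad\epsilon=\frac\kappa{100M},\qquad T=\lfloor M/2\rfloor.
$$
Independently assign each task to group $j\in\{1,\dots,h\}$ with probability $\epsilon/h$ for each $j$, and otherwise leave it ungrouped.

Given a pure base grid $y$, define two systems. Both use $y$ for $T$ steps. With $A$ the tasks queried so far, they compute
$$
D_j=\sum_{i\in A\cap\text{group }j}(1-2y_i).
$$
System $+$ then complements all groups in $\Gamma_+=\{j:D_j\ge0\}$. System $-$ complements those in $\Gamma_-=\{j:D_j<0\}$. Each has at most $2^h$ possible grids.

We couple both systems to the reference run, which is independent of the groups. Compute $A$, $D_j$ and $\Gamma_\pm$ from that run, using $x$ in place of $y$. Obtain $y^\pm$ from $x$ by complementing the tasks outside $A$ whose groups lie in $\Gamma_\pm$.

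For fixed seed and groups, each map $x\mapsto y^\pm$ is an involution, since it leaves the first $T$ answers unchanged. Each $y^\pm$ is thus uniform and independent of the seed and groups. Honesty therefore applies to system $\pm$ with base $y^\pm$.

Both systems reproduce the reference transcript unless that run queries a grouped task more than once. Let $D_j'$ be the sum of $1-2x_i$ over the tasks of group $j$ outside $A$. The two targets satisfy
$$
nM(\theta_+-\theta_-)=(n-T)\sum_j|D_j|+T\Big(\sum_{j\in\Gamma_+}D_j'-\sum_{j\in\Gamma_-}D_j'\Big).\tag{12}
$$
Given the seed, groups and first $T$ answers, the last term is symmetric. It is negative with probability at most $1/2$.

Now condition instead on $(\omega,x)$ with $z\le s$. At most $t+s$ queries return to a visited task. Hence $|A|\ge M/4$, and a grouped task is queried more than once with probability at most $\epsilon(t+s)\le0.01$.

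Over the random groups, each $D_j$ is a sum of independent variables with variance
$$
\sigma^2=|A|\frac\epsilon h\Big(1-\frac\epsilon h\Big)\ge\frac\kappa{800h}\ge10^6.
$$
By (2), $\mathbb P(|D_j|\le\sigma/100)\le0.01$. Markov's inequality then shows that $\sum_j|D_j|\ge h\sigma/200\gtrsim\sqrt{\kappa h}$ except with probability $0.02$.

With probability at least $3/4-1/2-0.01-0.02-2\alpha>0.05$, the reference interval therefore contains both targets and (12) separates them by $\gtrsim\sqrt{\kappa h}/M$. ∎

### D.3 Variation within tasks

**Lemma 8.** Every policy has $W\gtrsim\sqrt{v/M}$.

*Proof.* By Lemma 6, we may assume that $vM$ exceeds a large constant. Draw the rows of a fixed grid independently. With probability $1-v$, a row is a constant fair bit. Otherwise its cells are independent Bernoulli$(q)$, with $q$ uniform on $[0,1]$. Since $\mathbb Ev(Y)\le v/4$, the grid lies in $\mathcal P_v$ with probability at least $3/4$.

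Rows remain independent given the seed and transcript. At least $M/3$ tasks receive at most two queries. For each of them, the second row type has posterior probability at least $v/6$. Given that type, $q$ has posterior variance at least $3/80$, and at least a third of the row is unobserved.

The posterior variance of $M\theta$ is therefore at least $\sigma_0^2=vM/4320$. By (2), an interval of width at most $\sigma_0/(2M)$ misses with posterior probability at least $1/2$. Such intervals can occur with probability at most $2\alpha$. Thus $W\ge(3/4-2\alpha)\sigma_0/(2M)$. ∎

**Lemma 9.** Every covering policy has $W\gtrsim\min\{b/M,\sqrt{v/(t+1)}\}$.

*Proof.* Let $\eta$ be $1/100$ of this minimum. By Lemma 6, we may assume $\eta\ge C/\sqrt M$ for a large absolute constant $C$. This also gives $t+1\le M/8$.

Under prior A, the grid is fixed and its rows are independent. A row consists of independent fair bits with probability $v$, and is otherwise a constant fair bit. The grid lies in $\mathcal P_v$ with probability at least $3/4$. Its score is within $5/\sqrt M$ of $1/2$ with probability at least $0.99$.

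Prior B starts from the same grid. It marks each constant-type zero row independently with probability $\eta$ and gives it a spare row of fair bits. After a marked task is first queried, at run $r$, its row becomes either the spare row or its complement, whichever is zero at $r$.

With $m$ marked tasks, there are at most $3^m$ possible grids. Since $\mathbb Em\le b/200$, the capacity is at most $b$ except with probability $0.01$.

A task's first answer is fair under both priors. Given the answer one, the rest of its row has the same law under both. Given the answer zero, the remaining cells are either independent fair bits or all zero. The first case has probability $v$ under A and $v+(1-v)\eta$ under B.

Reveal this case and the whole current row when a task receives its second query. A covering policy does this for at most $t$ tasks. The chain rule and the Bernoulli bound $\operatorname{kl}(p,q)\le(p-q)^2/(q(1-q))$ bound the divergence of the transcripts by $t\eta^2/v\le10^{-4}$. By Pinsker's inequality, their total variation distance is below $0.01$.

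Under B, the score never decreases. The increases in row means at successive first visits are independent, lie in $[0,1]$, and have mean
$$
\frac{(1-v)\eta}2\cdot\frac{L-1}{2L}\ge\frac\eta8 .
$$
The first $\lceil M/4\rceil$ of these visits occur by step $M/2$. By Chebyshev's inequality, their increases sum to at least $\eta M/64$ with probability at least $0.99$. On that event, $\theta\ge\bar Y^1+\eta/128$.

Under B, the upper endpoint of $I$ is therefore at least $1/2-5/\sqrt M+\eta/128$ with probability at least $1-\alpha-0.03$. Under A, the same holds with probability at least $1-\alpha-0.04$. Also under A, the lower endpoint is at most $1/2+5/\sqrt M$ with probability at least $1-\alpha-0.01$.

For large $C$, it follows that $Y\in\mathcal P_v$ and $|I|\ge\eta/256$ with probability at least $3/4-2\alpha-0.05>1/2$. ∎

### D.4 Completing the proofs

**Theorem 1.** Put $\kappa=M/(t+1)$ and $V=vM$. Covering policies have $z=0$, so Lemmas 6–9 give
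$$
MW\gtrsim\sqrt V+\min\{b,\sqrt M\}+\min\{\kappa,\sqrt{\kappa b}\}+\min\{b,\sqrt{\kappa V}\}.
$$
If $b\le\kappa$, the right side is $\gtrsim\sqrt V+\sqrt{\kappa b}+b$. If $b>\kappa$, it is at least $\sqrt V+\min\{b,\sqrt M+\sqrt{\kappa V}+\kappa\}$, and $\sqrt{\kappa b}\le b$. Both cases give the stated minimum. ∎

**Theorem 2.** Lemma 6 suffices if $b\ge\sqrt M$. Otherwise, Lemmas 6 and 8 give $MW\gtrsim\sqrt{vM}+b$. It remains to prove $MW\gtrsim\sqrt{\kappa'b}$, where $\kappa'=M/(t+\sqrt{Mb})$. We may assume $b\le\kappa'$.

Take $s=200\sqrt{Mb}$. If $\mathbb P_0(z\le s)\ge3/4$, Lemma 7 gives the bound.

Otherwise we use the skipped-task argument of Cheng et al. Given the seed and transcript, the $z$ unqueried labels are independent and fair. By (2), on $\{z>s\}$ an interval of width at most $\sqrt s/(4M)$ misses with conditional probability at least $1/2$. Hence
$$
MW\ge(1/4-2\alpha)\sqrt s/4\gtrsim(Mb)^{1/4}\ge\sqrt{\kappa'b}.\qquad∎
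$$

**Corollary 3.** At each step, a machine has one grid for each of its $2^b$ states, so the upper bounds apply.

Lemma 6 needs one bit per task in $H$, Lemma 8 needs no memory, and Lemma 9 needs two bits per marked task. Their proofs are unchanged.

For Lemma 7, keep one counter per group and add $1-2y_i$ at each query to a task $i$ in that group during the first $T$ steps. The counters equal $D_j$ unless a grouped task is queried more than once, an event the proof already discards. Each counter needs at most $\lceil\log_2(2M+1)\rceil$ bits. Lemma 7 thus holds with $b$ replaced by $\lfloor b/\lceil\log_2(2M+1)\rceil\rfloor$, which loses a factor $O(\sqrt{\log M})$. ∎
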